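# IN MEAN SQUARE, NO CONSTANT $\eta_{2,K}$ IS POSSIBLE: NEAR-IDENTITY COUNTEREXAMPLES TO THE SINGLE-SHUFFLE INEQUALITY AT $n=2$, $K\ge2$, $d\asymp K^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-shuffle inequality of Yun, Sra and Jadbabaie compares the *expected iterates* of single shuffling and random reshuffling on a quadratic finite sum. For two components it was recently shown to fail in dimension $4$, at condition numbers near $4\times10^5$, and dimension $3$ was left open. We prove that this dimension cannot be lowered: at $d=3$ the inequality holds for all positive semidefinite pairs and every number $K$ of epochs.

For the *mean-square error* from the worst starting point, failure goes much further. For every $K\ge2$ there is a least dimension $d_*(K)$ in which the corresponding inequality fails for pairs arbitrarily close to the identity. Thus no dimension-free step-size constant exists, even with two components. We prove that $d_*(K)=3$ exactly when $2\le K\le6$, and that $d_*(K)$ has order $K^{1/4}$. Both bounds come from one Hankel matrix. Finally, with two components the worst-case mean-square error of single shuffling is at most $\sqrt2$ times that of reshuffling, and no smaller factor works for all $K$ and $d$.

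## 1. Introduction

**1.1. Two ways to measure an error.** Run stochastic gradient descent with step size $\alpha$ on $f_i(x)=\frac12x^\top M_ix$, $i=1,2$. Put $A=I-\alpha M_1$, $B=I-\alpha M_2$ and $N=AB$. Each epoch multiplies the iterate by $N$ or by $N^\top$. After $K$ epochs, single shuffling has applied a matrix $P_{\rm ss}$, equal to $N^K$ or $(N^\top)^K$ with probability $\frac12$ each. Reshuffling has applied a product $P_{\rm rs}$ of $K$ independent uniform choices from $\{N,N^\top\}$. For $\bullet\in\{{\rm ss},{\rm rs}\}$ let

$$W_\bullet=\mathbb E\,P_\bullet,\qquad V_\bullet=\mathbb E\,P_\bullet^\top P_\bullet .$$

Write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm. Over unit starting points, $\|W_\bullet\|$ is the largest value of $|\mathbb Ex_K|$ and $\|V_\bullet\|$ is the largest value of $\mathbb E|x_K|^2$. So there are two single-shuffle inequalities:

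$$\textbf{(Q)}\quad\|W_{\rm ss}\|\le\|W_{\rm rs}\|,\qquad\qquad\textbf{(M)}\quad\|V_{\rm ss}\|\le\|V_{\rm rs}\|.$$

Yun, Sra and Jadbabaie [1] conjectured the $n$-component form of (Q) under the hypothesis $(1-\eta_{n,K})I\preceq A_i\preceq I$, with a constant $\eta_{n,K}>0$ that they expected to be independent of $d$. They also conjectured that reshuffling beats gradient descent. Peng [3] refuted the first conjecture at $n=3$ for every $\eta$ and proved the second, whose optimal step-size order was then found by Liu [4].

Second moments enter this subject through the symmetrised conjecture of Recht and Ré [5], which compares sampling with and without replacement. Albar, Junge and Zhao [6] refuted its operator-order form for $n\ge3$, and Ahn, Yun and Sra [7] use an approximate form in their convergence analysis. Inequality (M) is the symmetrised form of (Q).

**1.2. The case $n=2$, and an open dimension.** Our starting point is the following picture of (Q).

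| regime | status of (Q) | source |
|---|---|---|
| $d=2$, all $K$, $\eta=1$ | holds | [1], Thm. 4 |
| all $d$, $K=2^m$, $\eta=\frac1{2K}$ | holds | [1], Thm. 3 |
| $d=4$, $K=2$, $1-\eta=\frac1{389765}$ | fails | [2], Thm. 4.3 |
| $d=3$, $\eta=1$ | numerical evidence only, at $K=2$ | [2], Rem. 5.2 |

The counterexample of [2] invites three questions. Can its dimension be lowered? Does the failure persist for the error itself, where the two orders cannot cancel in an average? If so, does it still need bad conditioning?

Say that $(K,d)$ *admits a constant* if for some $\eta\in(0,1]$ inequality (M) holds for all symmetric $d\times d$ pairs with $(1-\eta)I\preceq A,B\preceq I$. Let $d_*(K)$ be the least $d$ that admits none. At $K=1$ the two schemes coincide, so we assume $K\ge2$.

**1.3. Results.**

- **Counterexamples for every step size** (Theorems 3.1 and 4.1). There is an explicit $d\times d$ Hankel matrix $H_d$, depending on $K$, with the following property. If $H_d$ has a negative eigenvalue, then $(K,d)$ admits no constant. If $H_d$ is positive definite, it admits one.
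- **The least dimension** (Theorem 4.2). We have $d_*(K)=3$ for $2\le K\le6$ and $d_*(K)\ge4$ for $K\ge7$. For an absolute constant $C$ and every $K\ge2$,
$$(K/2)^{1/4}<d_*(K)\le CK^{1/4}.$$
- **The largest violation** (Theorem 5.1). For all symmetric $A,B$ one has $\|V_{\rm ss}\|\le\sqrt2\,\|V_{\rm rs}\|$. Positive definite pairs approach $\sqrt2$ as $K$ and $d$ grow.
- **The dimension of [2] is optimal** (Theorem 6.1). Inequality (Q) holds for all positive semidefinite $3\times3$ pairs and every $K$. Inequality (M) holds for all such $2\times2$ pairs (Proposition 6.3).

At $K=2$, $d=3$ the two inequalities are therefore as far apart as possible: (Q) holds with $\eta=1$, and (M) fails for every $\eta>0$.

**1.4. What is not claimed.** We do not attribute (M) to [1] as a conjecture, and its failure does not contradict their Conjecture 1 at $n=2$. We do not determine the optimal constant for (Q) bracketed in [2]. All results concern two quadratics with a common minimiser, and each scheme is measured from its own worst starting point. We give no lower bound on the size of the near-identity violations, and the pairs approaching $\sqrt2$ are ill conditioned.

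## 2. The objects

**2.1. From a matrix to a pair.** The matrices $W_\bullet,V_\bullet$ make sense for every real square $N$. Both (Q) and (M) are unchanged when $N$ is multiplied by a positive scalar. If $N=T\Lambda T^{-1}$ with $T$ real and $\Lambda$ positive diagonal, then

$$N=AB,\qquad A=TT^\top\succ0,\quad B=T^{-\top}\Lambda T^{-1}\succ0. \tag{1}$$

Write $\operatorname{sym}N=\frac12(N+N^\top)$. Since $V_{\rm rs}\succeq W_{\rm rs}^\top W_{\rm rs}=(\operatorname{sym}N)^{2K}$,

$$\|V_{\rm rs}\|<1\ \Longrightarrow\ 1\text{ is not an eigenvalue of }N. \tag{2}$$

**2.2. Two walks and a Hankel matrix.** Let $\xi_1,\dots,\xi_K$ be uniform random signs, all equal for single shuffling and independent for reshuffling. Draw $k$ uniformly from $\{1,\dots,K\}$, independently of the signs, and put

$$Y_\bullet=\xi_1+\dots+\xi_{k-1}+\tfrac12\xi_k .$$

The moment generating functions $m_\bullet(z)=\mathbb Ee^{zY_\bullet}$ are

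$$m_{\rm ss}(z)=\frac{\sinh Kz}{2K\sinh(z/2)},\qquad m_{\rm rs}(z)=\frac{\cosh(z/2)}K\sum_{j<K}\cosh^jz .$$

Sums of this form start at $j=0$. Define numbers $L_j$ by

$$\ell(z)=\frac{m_{\rm ss}(z)}{m_{\rm rs}(z)}=\frac{\sinh Kz}{\sinh z\,\sum_{j<K}\cosh^jz}=\sum_{j\ge0}L_j\frac{z^j}{j!}. \tag{3}$$

Let $L$ be the linear functional on real polynomials with $L(s^j)=L_j$. Then

$$H_d=(L_{i+j})_{0\le i,j<d}$$

is the matrix of the form $p\mapsto L(p^2)$ on polynomials of degree less than $d$. If $Y_{\rm ss}$ were distributed as $Y_{\rm rs}$ plus an independent variable, the $L_j$ would be the moments of that variable. A negative eigenvalue of $H_d$ certifies that there is no such variable.

**2.3. A telescoping identity.** Suppose that

$$N=U(I-X)U,\qquad U=e^{\Omega/2},\quad\Omega^\top=-\Omega,\quad X^\top=X. \tag{4}$$

Put $N_\xi=U^\xi(I-X)U^\xi$, so that $N_1=N$ and $N_{-1}=N^\top$. Then
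$$|x|^2-|N_\xi x|^2=(U^\xi x)^\top(2X-X^2)(U^\xi x).$$
Summing over the epochs, as in the folding argument of [6], gives

$$R_\bullet:=\frac{I-V_\bullet}{2K}=\mathbb E\,G^\top\big(X-\tfrac12X^2\big)G,\qquad G=U^{\xi_k}N_{\xi_{k-1}}\cdots N_{\xi_1}. \tag{5}$$

Deleting the factors $I-X$ from $G$ leaves $e^{Y_\bullet\Omega}$. For any square matrix $J$ put $\mathcal D_JZ=J^\top Z+ZJ$. Then $e^{s\mathcal D_J}Z=(e^{sJ})^\top Ze^{sJ}$, so the part of (5) that is linear in $X$ is $m_\bullet(\mathcal D_\Omega)X$.

## 3. The counterexamples

**3.1. The data.** Suppose that $H_d$ has a negative eigenvalue, and put $r=d-1$. Choose a polynomial $p_0$ of degree at most $r$ with $L(p_0^2)<0$. Identify each polynomial $p$ of degree at most $r$ with the vector

$$v=\big(p^{(r)}(0),\dots,p'(0),p(0)\big),$$

whose coordinates we number $0,\dots,r$. Differentiation is the lower shift $J$, with $J_{i,i-1}=1$, and $e^{sJ}$ is translation by $s$.

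Let $Q_1=e_re_r^\top+\delta I$ with $\delta>0$. Since $v^\top(e^{s\mathcal D_J}e_re_r^\top)v=p(s)^2$, the quadratic form of $\ell(\mathcal D_J)Q_1$ takes the value $L(p_0^2)+O(\delta)$ at $p_0$. Fix $\delta$ so small that this value is negative. The map $\mathcal D_J$ is nilpotent, so we may define the symmetric matrix $Q=m_{\rm rs}(\mathcal D_J)^{-1}Q_1$. It satisfies

$$m_{\rm rs}(\mathcal D_J)Q\succ0,\qquad m_{\rm ss}(\mathcal D_J)Q\not\succeq0. \tag{6}$$

Given $c,\varepsilon_1,\dots,\varepsilon_r>0$, put $\pi_i=\varepsilon_{i+1}\cdots\varepsilon_r$, with $\pi_r=1$, and $\Pi=\operatorname{diag}(\pi_0,\dots,\pi_r)$. Define $N$ by (4) with

$$X=c\,\Pi Q\Pi,\qquad\Omega_{i,i-1}=-\Omega_{i-1,i}=\varepsilon_i, \tag{7}$$

all other entries of $\Omega$ being zero.

**Theorem 3.1** (failure for every $\eta$)**.** *If $H_d$ has a negative eigenvalue, then for every $\eta\in(0,1]$ there are symmetric positive definite $d\times d$ matrices with $(1-\eta)I\preceq A,B\preceq I$ and $\|V_{\rm ss}\|>\|V_{\rm rs}\|$.*

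*Proof. Step 1: all small parameters give a violation.* The matrix $\Pi\Omega\Pi^{-1}$ has entries $1$ just below the diagonal and $-\varepsilon_i^2$ just above it. Also $\Pi X\Pi^{-1}=c\,\Pi^2Q$. Hence $\widehat G=\Pi G\Pi^{-1}$ tends to $e^{Y_\bullet J}$ as $(c,\varepsilon)\to0$, whatever the relative sizes of the parameters. By (5),

$$c^{-1}\Pi^{-1}R_\bullet\Pi^{-1}=\mathbb E\,\widehat G^\top\big(Q-\tfrac c2Q\Pi^2Q\big)\widehat G\ \longrightarrow\ m_\bullet(\mathcal D_J)Q .$$

Congruence preserves inertia. So by (6) there is $\tau>0$ such that

$$\|V_{\rm rs}\|<1<\|V_{\rm ss}\|\qquad\text{whenever }c,\varepsilon_1,\dots,\varepsilon_r\in(0,\tau). \tag{8}$$

*Step 2: trailing blocks.* Let $N^{(j)}$ be formed by (4) from the principal submatrices of $\Omega$ and $X$ on the indices $j,\dots,r$. It depends only on $c,\varepsilon_{j+1},\dots,\varepsilon_r$.

The span of $e_j,\dots,e_r$ is invariant under $J$. The computation of Step 1, applied to $N^{(j)}$ and reshuffling, therefore has as its limit a principal submatrix of $m_{\rm rs}(\mathcal D_J)Q$. This submatrix is positive definite. After decreasing $\tau$, it follows from (2) that no $N^{(j)}$ has the eigenvalue $1$.

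*Step 3: real spectrum and almost orthogonal eigenvectors.* Fix $\theta\in(0,1)$. We choose $c,\varepsilon_r,\dots,\varepsilon_1$ in $(0,\tau)$, in this order, so that each $N^{(j)}$ has distinct real eigenvalues and a real diagonalisation

$$N^{(j)}=T_j\Lambda_jT_j^{-1},\qquad\|T_j-I\|<\theta,\quad\|\Lambda_j-I\|<\theta .$$

For the scalar $N^{(r)}=1-cQ_{rr}$, any small $c$ will do.

Suppose the property holds for $N^{(j)}$. As $\varepsilon_j\to0$, the matrix $N^{(j-1)}$ tends to $(1)\oplus N^{(j)}$, whose eigenvalues are real and, by Step 2, distinct. Under a small real perturbation, simple real eigenvalues stay real and simple, and their eigenvectors vary continuously. So the property holds for $N^{(j-1)}$ when $\varepsilon_j$ is small enough.

Now factor $N=N^{(0)}$ by (1). Both factors tend to $I$ as $\theta\to0$. For small $\theta$, dividing each by its norm places it between $(1-\eta)I$ and $I$, and the strict inequality $\|V_{\rm ss}\|>\|V_{\rm rs}\|$ from (8) is preserved. ∎

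**3.2. The smallest case.** The proof used only (6). At $K=2$, $d=3$ one can take

$$Q=\operatorname{diag}\big(\tfrac14,-\tfrac12,1\big).$$

Indeed, $Y_{\rm rs}$ has second and fourth moments $\frac34$ and $\frac{21}{16}$, while $Y_{\rm ss}$ has $\frac54$ and $\frac{41}{16}$. At $p(s)=as^2+bs+e$, the form $m_\bullet(\mathcal D_J)Q$ equals $\mathbb E[p(Y_\bullet)^2-\frac12p'(Y_\bullet)^2]+a^2$. This is

$$\big(e+\tfrac34a\big)^2+\tfrac14b^2+\tfrac14a^2\quad\text{for rs},\qquad\big(e+\tfrac54a\big)^2+\tfrac34b^2-\tfrac12a^2\quad\text{for ss}.$$

The first form is positive definite and the second is indefinite.

## 4. The converse, and how far the counterexamples reach

**4.1. A positive definite Hankel matrix gives a constant.** A Taylor expansion with a remainder bounded in norm would not suffice here, because the eigenvalues of $R_{\rm rs}$ can lie on very different scales. We instead bound the remainder by $R_{\rm rs}$ itself, using seminorms of a kind familiar from hypocoercivity [8].

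**Theorem 4.1.** *If $H_d\succ0$, then (M) holds for every real $d\times d$ matrix $N$ in a neighbourhood of $I$. In particular $(K,d)$ admits a constant.*

*Proof.* Fix $K$ and $d$ and let $N\to I$. All estimates below are uniform in the vectors $x,y$. Rescale $N$ so that $\|V_{\rm rs}\|=1$; it still tends to $I$. The map (4) has derivative $(\Omega,X)\mapsto\Omega-X$ at the origin. By the inverse function theorem, $N$ has the form (4) with $\Omega,X\to0$.

Write $\mathcal D=\mathcal D_\Omega$ and $R=R_{\rm rs}$. Then $R\succeq0$ and $R\to0$, and we must show that $R_{\rm ss}\succeq0$.

*Step 1: two seminorms.* Fix $\gamma\in(0,1)$ such that the Taylor series of $1/m_{\rm rs}$ and $\ell$ converge absolutely at $4\gamma$. For a matrix $Z$ put

$$[x]_Z^2=\sum_{j<d}\gamma^{-2j}|Z\Omega^jx|^2 .$$

By Cayley–Hamilton, $\Omega^d$ is a combination of lower powers of $\Omega$ with coefficients $o(1)$. Hence, uniformly in $Z$ and for $N$ close to $I$,

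$$|Z\Omega^dx|\le o(1)[x]_Z,\qquad[\Omega x]_Z\le2\gamma[x]_Z. \tag{9}$$

Put $a(x)=[x]_{R^{1/2}}$ and $b(x)=[x]_X$. We may assume $\|\Omega\|\le2\gamma$. We have
$$\mathcal D^jZ=\sum_i\binom ji(\Omega^\top)^iZ\,\Omega^{j-i}.$$
So by (9), each of the bounds

$$|Zx|\le t\,a(x),\qquad|Zx|\le t\,b(x),\qquad|y^\top Zx|\le t\,b(x)b(y)$$

passes from $Z$ to $\mathcal D^jZ$ with $t$ multiplied by $(4\gamma)^j$. It therefore passes to $m_{\rm rs}(\mathcal D)^{-1}Z$ and to $\ell(\mathcal D)Z$ with $t$ multiplied by a constant.

*Step 2: the remainder.* Expanding (5) gives $R_\bullet=m_\bullet(\mathcal D)X+E_\bullet$. Here $E_\bullet$ is a fixed finite linear combination of products $e^{t\Omega}XMXe^{t'\Omega}$ with $|t|,|t'|\le K$ and $\|M\|\le1$. By (9), $|Xe^{t\Omega}x|\le e^{2\gamma|t|}b(x)$. Thus

$$|E_\bullet x|\le o(1)\,b(x),\qquad|y^\top E_\bullet x|\le O(1)\,b(x)b(y).$$

Now $X=m_{\rm rs}(\mathcal D)^{-1}(R-E_{\rm rs})$ and $|Rx|\le\|R\|^{1/2}a(x)$. Step 1 gives $|Xx|\le o(1)(a(x)+b(x))$. Applying this to $\Omega^jx$ for $j<d$ yields $b\le o(1)(a+b)$, and so $b\le o(1)a$. Since $R_{\rm ss}=\ell(\mathcal D)(R-E_{\rm rs})+E_{\rm ss}$, we conclude that

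$$x^\top R_{\rm ss}x=x^\top\big(\ell(\mathcal D)R\big)x+o(1)\,a(x)^2. \tag{10}$$

*Step 3: the main term.* With $y_j=R^{1/2}\Omega^jx/j!$,

$$x^\top\big(\ell(\mathcal D)R\big)x=\sum_{i,j\ge0}L_{i+j}\,y_i^\top y_j .$$

The terms with $i,j<d$ contribute at least $\lambda_{\min}(H_d)\sum_{j<d}|y_j|^2\ge c_0\,a(x)^2$, for a constant $c_0>0$.

By (9), $j!\,|y_j|\le(2\gamma)^ja(x)$ for all $j$. For $j\ge d$ the same bound holds with an extra factor $o(1)$, uniformly in $j$. The remaining terms therefore have total modulus at most
$$o(1)\,a(x)^2\sum_j|L_j|\frac{(4\gamma)^j}{j!}.$$
With (10), this gives $x^\top R_{\rm ss}x\ge(c_0-o(1))\,a(x)^2\ge0$. ∎

**4.2. The least dimension.** We need one classical estimate. Suppose a real random variable $T$ has the moments of the uniform law on $[-1,1]$ up to order $2r-1$. Then, for an absolute constant $C_0$,

$$\Big|\mathbb P(T>x)-\frac{1-x}2\Big|\le C_0\Big(\frac{\sqrt{1-x^2}}r+\frac1{r^2}\Big),\qquad-1\le x\le1. \tag{11}$$

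This is the Chebyshev–Markov–Stieltjes inequality [9, §2.5] combined with the standard upper bound for the Christoffel function of the Legendre weight [10].

**Theorem 4.2** (the least dimension)**.** *Let $K\ge2$.*

*(i) $d_*(K)=3$ for $K\le6$, and $d_*(K)\ge4$ for $K\ge7$.*

*(ii) $(K/2)^{1/4}<d_*(K)\le CK^{1/4}$ for an absolute constant $C$.*

*(iii) No $d\ge d_*(K)$ admits a constant.*

*Proof of (i).* Put $y=\cosh z-1$. Then (3) reads

$$\ell=\frac{1+\frac{K^2-1}3y+\frac{(K^2-1)(K^2-4)}{30}y^2+O(y^3)}{1+\frac{K-1}2y+\frac{(K-1)(K-2)}6y^2+O(y^3)} .$$

Substituting $y=z^2/2+z^4/24+O(z^6)$ gives $L_0=1$, $L_1=L_3=0$ and

$$L_2=\frac{(K-1)(2K-1)}6,\qquad L_4-L_2^2=\frac{K-1}{180}\big(16K^3-104K^2-19K+101\big). \tag{12}$$

So $H_1,H_2\succ0$, and $\det H_3=L_2(L_4-L_2^2)$. At $K=2,\dots,6$ the cubic takes the values $-225,-460,-615,-594,-301$. For $K\ge7$ it is at least $8K^2-19K+101>0$. Apply Theorems 3.1 and 4.1.

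*Proof of (ii), lower bound.* Let $Y'$ be $Y_{\rm rs}$ plus an independent uniform variable on $[-\frac12,\frac12]$, and put $\mu(z)=\mathbb Ee^{zY'}$. Then $\mu$ has nonnegative Taylor coefficients, $\mu(z)\le e^{Kz^2/2}$ for real $z$, and

$$\ell(z)\mu(z)=\frac{\sinh Kz}{Kz}. \tag{13}$$

The right side is the moment generating function of the uniform law on $[-K,K]$. Hence, for every polynomial $f$, the number $L(f)$ is the mean over $[-K,K]$ of $\mu(d/ds)^{-1}f$.

Let $\deg p<d$, and take norms with respect to this uniform law. On $[-1,1]$, the derivative of the $j$th orthonormal Legendre polynomial has squared norm $j(j+1)(2j+1)/2$. These numbers sum over $j<d$ to less than $d^4/4$. After rescaling we get $\|p'\|_2\le\frac\beta2\|p\|_2$, where $\beta=d^2/K$. The Leibniz rule then gives $\|(p^2)^{(j)}\|_1\le\beta^j\|p\|_2^2$.

The Taylor coefficients of $1/\mu-1$ are dominated in modulus by those of $\sum_{j\ge1}(\mu-1)^j$. If $K\ge2d^4$, then $\mu(\beta)-1\le e^{1/4}-1<\frac13$, and therefore

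$$\big|L(p^2)-\|p\|_2^2\big|\le\tfrac12\|p\|_2^2 .$$

Thus $H_d\succ0$, and Theorem 4.1 applies.

*Proof of (ii), upper bound.* Suppose $H_{r+1}\succeq0$ with $r\ge1$. By Theorem 3.1 it is enough to prove $r=O(K^{1/4})$.

Gauss quadrature gives a finitely supported random variable $Z$ with $\mathbb EZ^j=L_j$ for $j\le2r-1$. To construct it, equip the polynomials of degree less than $r$, modulo null vectors, with the inner product $L(pq)$. By Cauchy–Schwarz in degree $r$, the form $L(spq)$ descends to this quotient, where it defines a symmetric operator. The law of $Z$ is the spectral measure of that operator at the polynomial $1$.

Take $Z$ independent of everything else. By (3) and (13), up to order $2r-1$ the variable $Z+Y_{\rm rs}$ has the moments of $Y_{\rm ss}$, and $Z+Y'$ has those of the uniform law on $[-K,K]$.

First, $r\le2K$. Otherwise, test against the square of the polynomial of degree $2K$ that vanishes at the $2K$ values of $Y_{\rm ss}$. This shows that $|Z+Y_{\rm rs}|\le K-\frac12$ almost surely. But $Y_{\rm rs}$ takes both values $\pm(K-\frac12)$ with positive probability. So $Z=0$, contradicting $L_2>0$.

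It remains to treat large $K$, and we may assume $\delta:=K^{1/4}/r\le1$. The idea is that adding $Y'$ blurs a law on the scale $\sqrt K$, while the uniform law has a sharp edge. Put $\widehat Y=Y'/\sqrt K$, which is symmetric and has $\mathbb E\widehat Y^2\le1$. Define

$$f(u)=\sqrt K\;\mathbb P\big(Z+Y'>K-u\sqrt K\big),\qquad g(u)=\sqrt K\;\mathbb P\big(Z>K-u\sqrt K\big).$$

By (11), $|f(u)-u/2|\le C_1\delta(1+u)$ for $0\le u\le2\sqrt K$. Since also $f\le\sqrt K$, we have $f(u)\le C_2(1+u)$ for all $u\ge0$. Here $C_1,C_2$ are absolute constants. Independence gives

$$g\le2f,\qquad g(t)\,\mathbb P(\widehat Y\ge t)\le f(0),\qquad f(1)=\mathbb E\,g(1+\widehat Y).$$

Fix $t\ge3$ with $4C_2/(t-1)\le\frac14$. By the central limit theorem, applied on the event $k\ge K/2$, there is $q>0$ such that $\mathbb P(\widehat Y\ge t)\ge q$ for all large $K$. As $g$ is nondecreasing,

$$\tfrac12-2C_1\delta\le f(1)\le g(t)+2C_2\,\mathbb E\big[(2+\widehat Y)\mathbf 1_{\widehat Y>t-1}\big]\le\frac{C_1\delta}q+\frac{4C_2}{t-1}.$$

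So $\delta$ is bounded below by a positive absolute constant, as required.

*Proof of (iii).* Append the diagonal entry $1-\eta$ to both $A$ and $B$. The new entry of $V_\bullet$ is $(1-\eta)^{4K}\le\|V_\bullet\|$, so neither norm changes. ∎

## 5. Why no violation exceeds $\sqrt2$

For an operator on a complex Hilbert space, let $w(T)=\sup_{|x|=1}|\langle Tx,x\rangle|$. The power inequality [11] states that $w(T^K)\le w(T)^K$. As observed in [1], it does not prove (Q) beyond $d=2$, because $w(N)$ can exceed $\|\operatorname{sym}N\|$. For second moments this obstacle disappears, for the same reason as it does for matrices with nonnegative entries [12].

**Theorem 5.1** (the sharp factor)**.** *For every real square $N$ and every $K$,*

$$\|V_{\rm ss}\|\le\sqrt2\,\|V_{\rm rs}\|.$$

*For $K\ge2$ and $d=2K+1$, the supremum of $\|V_{\rm ss}\|/\|V_{\rm rs}\|$ over positive definite pairs is at least $\sqrt2/(1+2K^{-1/2})$.*

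*Proof.* On complex matrices with the Frobenius inner product, put $\mathcal NZ=NZN^\top$ and $\Phi=\frac12(\mathcal N+\mathcal N^*)$. Then $V_{\rm rs}=\Phi^K(I)$. Let $\rho$ be the operator norm of $\Phi$.

The self-adjoint map $\Phi$ has a Hermitian eigenvector $Z$ of spectral norm $1$ with eigenvalue $\pm\rho$. It also preserves the Löwner order. Applying $\Phi^K$ to $-I\preceq Z\preceq I$ gives $\rho^K\le\|V_{\rm rs}\|$.

Now let $Z=\sum\sigma_iu_iv_i^*$ be any singular value decomposition, and put $Z_1=\sum\sigma_iu_iu_i^*$ and $Z_2=\sum\sigma_iv_iv_i^*$. Then

$$|\langle\mathcal NZ,Z\rangle|\le\sum_{i,j}\sigma_i\sigma_j|u_i^*Nu_j|\,|v_i^*Nv_j|\le\tfrac12\big(\langle\Phi Z_1,Z_1\rangle+\langle\Phi Z_2,Z_2\rangle\big)\le\rho\|Z\|_F^2 .$$

So $w(\mathcal N)\le\rho$, and the power inequality gives $\|\mathcal N^K+(\mathcal N^*)^K\|\le2\rho^K$.

Apply this operator to $xx^\top$, where $x$ is a real unit vector. With $y=N^Kx$ and $z=(N^\top)^Kx$,

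$$|y|^4+|z|^4\le\|yy^\top+zz^\top\|_F^2\le4\rho^{2K}.$$

Hence $x^\top V_{\rm ss}x=\frac12(|y|^2+|z|^2)\le\sqrt2\,\rho^K$, which proves the upper bound.

For the lower bound we take square roots of the weights in Crabb's shift [13]. Index the coordinates by $-K,\dots,K$. Let $Ne_j=\sqrt{w_j}\,e_{j+1}$ for $j<K$ and $Ne_K=0$, where $w_{-K}=w_{K-1}=\sqrt2$ and all other $w_j$ equal $1$. Then $e_0^\top V_{\rm ss}e_0=\sqrt2$.

On diagonal matrices, $\Phi$ acts as the symmetric matrix $M$ with entries $M_{j,j+1}=M_{j+1,j}=w_j/2$ and zeros elsewhere. So $V_{\rm rs}=\operatorname{diag}(M^K\mathbf1)$. The vector

$$\psi=\mathbf1-(1-2^{-1/2})(e_{-K}+e_K)$$

satisfies $M\psi=\psi$. The numbers $M_{ij}\psi_j/\psi_i$ are the transition probabilities of simple random walk reflected at $\pm K$. Started at an endpoint, this walk is at any given site after $K$ steps with probability at most $2/\sqrt K$. Since $\psi_{\pm K}\le\psi_j$, it follows that $(M^K)_{\pm K,j}\le2/\sqrt K$. Therefore

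$$\|V_{\rm rs}\|\le1+4(1-2^{-1/2})K^{-1/2}\le1+2K^{-1/2}.$$

Finally, add small distinct positive numbers to the diagonal of $N$. By (1), the result is a product of two positive definite matrices, and the ratio changes continuously. ∎

## 6. The two cases that hold at $\eta=1$

**6.1. The expected iterate at $d=3$, for every $K$.**

**Theorem 6.1.** *Let $N$ be a real $3\times3$ matrix whose eigenvalues are real and nonnegative. Then $\|\operatorname{sym}(N^K)\|\le\|\operatorname{sym}N\|^K$ for every $K\ge1$. In particular (Q) holds for all positive semidefinite $3\times3$ pairs.*

For $K\ge3$ we interpolate at the three eigenvalues by functions that preserve positivity of the symmetric part. The next lemma is a three-point relative of the anti-Löwner condition studied in [14].

**Lemma 6.2.** *Let $D=t\,d/dt$. Let $F$ be a positive $C^2$ function on an interval in $(0,\infty)$, with*

$$|DF|<F,\qquad D^2F\le F,\qquad F^2+F\,D^2F-2(DF)^2\ge0. \tag{14}$$

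*If a real $3\times3$ matrix $T$ has three distinct eigenvalues in this interval and $\operatorname{sym}T\succ0$, then $\operatorname{sym}F(T)\succ0$.*

*Proof.* Put $\varphi(\sigma)=\log F(e^\sigma)$. Conditions (14) say that $|\varphi'|<1$ and $|\varphi''|\le1-\varphi'^2$. So $u=\operatorname{artanh}\varphi'$ is $1$-Lipschitz.

Let $\sigma_1<\sigma_2<\sigma_3$ be the logarithms of the eigenvalues. Because $|\varphi'|<1$, there are functions
$$\psi_\pm(\sigma)=b_\pm\pm\log\cosh(\sigma-a_\pm)$$
that agree with $\varphi$ at $\sigma_1$ and $\sigma_3$. The derivative of $\psi_+-\varphi$ has the sign of the nondecreasing function $\sigma-a_+-u(\sigma)$. Hence $\psi_+\le\varphi$ on $[\sigma_1,\sigma_3]$, and in the same way $\varphi\le\psi_-$.

The functions $F_\pm(t)=e^{\psi_\pm(\log t)}$ thus agree with $F$ at the outer eigenvalues and bracket it at the middle one. So $F(T)$ is a convex combination of

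$$F_+(T)=c_1T+c_2T^{-1}\qquad\text{and}\qquad F_-(T)=(c_3T+c_4T^{-1})^{-1},$$

where all $c_i>0$. Matrices with positive definite symmetric part are closed under inversion and under positive linear combinations. ∎

*Proof of Theorem 6.1.* After an orthogonal change of basis, $N$ is upper triangular. By continuity and scaling we may assume that its eigenvalues are distinct and that $S=\operatorname{sym}N$ has norm less than $1$. We must show that $\|\operatorname{sym}(N^K)\|\le1$. The case $K=1$ is trivial.

*The case $K=2$.* With $\Omega=N-S$, the doubling identity of [2, Rem. 5.1] gives
$$x^\top N^2x=|Sx|^2-|\Omega x|^2\le|x|^2.$$
For the lower bound, put $y=(x_1,0,-x_3)^\top$ and $z=(0,x_2,0)^\top$. Since $\Omega_{ij}=\operatorname{sgn}(j-i)S_{ij}$,

$$(\Omega x)_1=\tfrac12\big(S(x-y+z)\big)_1,\qquad(\Omega x)_2=-(Sy)_2,\qquad(\Omega x)_3=-\tfrac12\big(S(x+y+z)\big)_3 .$$

Cauchy–Schwarz in each coordinate yields
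$$|\Omega x|^2\le|Sx|^2+|Sy|^2+|Sz|^2\le|Sx|^2+|x|^2.$$
So $x^\top N^2x\ge-|x|^2$.

*The case $K\ge3$.* The matrix $T=I-N$ has $\operatorname{sym}T\succ0$ and eigenvalues in $(0,1]$. It suffices to check (14) on $(0,1]$ for $F(t)=1\mp(1-t)^K$.

Let $p_j=\binom Kjt^j(1-t)^{K-j}$. Then $Dp_0=-p_1$ and $Dp_1=p_1-2p_2$. For $K\ge3$,

$$p_2^2\le3p_1p_3,\qquad p_1\le(1-1/K)^{K-1}\le\tfrac12 .$$

The first inequality gives $p_2\le p_1+p_3$, and hence $p_2\le\frac12$.

If $F=1-p_0$, write $F=p_1+p_2+q$ with $q\ge p_3$. The first two conditions in (14) are immediate. The third expression equals
$$p_1p_2+q^2+(3p_1q-p_2^2)\ge0.$$

If $F=1+p_0$, then $|DF|=p_1<F$ and $D^2F=2p_2-p_1\le F$. The third expression equals
$$(F-2p_1)(F+p_1)+2Fp_2\ge0.\qquad∎$$

**6.2. The mean-square error at $d=2$, for every $K$.**

**Proposition 6.3.** *Inequality (M) holds for all positive semidefinite $2\times2$ pairs and every $K$.*

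*Proof.* In a suitable orthonormal basis, $N=\begin{pmatrix}s_1&\omega\\-\omega&s_2\end{pmatrix}$ with $s_1\ge s_2$. Its eigenvalues satisfy $0\le\lambda_2\le\lambda_1\le s_1$. The trace and the discriminant are nonnegative, so $|s_2|,|\omega|\le s_1$.

We have $N^k=\lambda_1^kI+h_k(N-\lambda_1I)$, where $h_k=\sum_{i<k}\lambda_1^i\lambda_2^{k-1-i}\ge0$. Thus $u_k=N^ke_1$ has a nonnegative first coordinate, and its second coordinate is $-\omega h_k$. The same formula shows that $V_{\rm ss}$ is diagonal, with largest entry $|u_K|^2$.

Let $\Phi$ be as in Section 5, and let $Z=\operatorname{diag}(a,b)$ with $a\ge b\ge0$. Then
$$\Phi(Z)=\operatorname{diag}(as_1^2+b\omega^2,\ a\omega^2+bs_2^2),$$
which again has ordered nonnegative entries. The matrix $N^\top ZN-\Phi(Z)$ has zero diagonal and off-diagonal entries $\omega(as_1-bs_2)$. Therefore $u_{k+1}^\top Zu_{k+1}\le u_k^\top\Phi(Z)u_k$. Applying this $K$ times, starting from $Z=I$, gives
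$$\|V_{\rm ss}\|=|u_K|^2\le e_1^\top\Phi^K(I)e_1\le\|V_{\rm rs}\|.\qquad∎$$

## 7. Verification

No proof above depends on a computer calculation, and none has been machine-checked. Apart from textbook linear algebra, calculus and probability, the external inputs are estimate (11) and the power inequality. The first is used only for the upper bound in Theorem 4.2(ii), and the second only for the upper bound in Theorem 5.1.

Formula (12) can be checked separately at $K=2$. There $\ell(z)=1+\tanh^2(z/2)$, so $L_2=\frac12$, $L_4=-1$ and $L_4-L_2^2=-\frac54$. Section 3.2 verifies (6) in the same case without using $\ell$ at all.
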